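\documentclass[runningheads]{llncs}
\usepackage[comma,authoryear,round,sectionbib]{natbib}
\usepackage{amsmath,amssymb}
\usepackage[boxed]{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{fact}{Fact}

\title{Random Assignment When All but a Few Agent Types Are Bi-Valued:\\ Characterizing and Computing Hylland-Zeckhauser Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Random Assignment When All but a Few Agent Types Are Bi-Valued}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The Hylland-Zeckhauser (HZ) rule assigns $n$ items to $n$ agents through a market for probability shares. Aziz and Brown (2020) showed that if every agent is bi-valued, HZ is equivalent to Extended Probabilistic Serial (EPS) and to maximizing Nash welfare for the underlying 1-0 utilities. We extend this characterization to all linear utility profiles by adding reserve prices, which are set by the agents who are not bi-valued. As a consequence, if utilities are rational and those agents have $k\geq 1$ distinct utility functions, an exact HZ solution can be computed in time $n^{O(k)}\mathrm{poly}(L)$, where $L$ is the input length. The HZ utility profiles then form at most $n^{O(k)}$ connected components, and an exponent linear in $k$ is necessary in this count. We also give a strongly polynomial-time algorithm for the case in which all agents have concave bi-valued utilities given by polymatroid rank oracles. Finally, we prove that adding two linear agents with values in $\{0,\frac12,1\}$ to such a market makes exact computation PPAD-hard.
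\end{abstract}

\section{Introduction}

Markets with artificial money are a standard way to reconcile fairness with efficiency. For assigning $n$ indivisible items to $n$ agents, the classical proposal is that of \citet{HyZe79a}. Each agent receives a budget of one and buys a lottery over the items. We call the resulting rule HZ. Its outcomes are envy-free and Pareto optimal among lotteries over matchings.

The rule is well understood when utilities are \emph{bi-valued}, meaning that each agent uses at most two values. \citet{VaYa21a} gave a strongly polynomial-time algorithm for this case. \citet{AzBr20a} proved that HZ is then equivalent to the Extended Probabilistic Serial (EPS) rule of \citet{KaSe06a}. They also proved that it is equivalent to the leximin rule of \citet{BoMo04a} and to Maximum Nash Welfare (MNW), both applied to the underlying 1-0 utilities. In particular, all HZ solutions give the same utilities.

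Most later results on exact computation are negative. The problem is PPAD-hard with four values per agent, and maximizing welfare over equilibria is NP-hard \citep{CCPY22a}. \citet{PSTV26a} obtained PPAD-hardness with three values, and \citet{LTY26a} proved that the general problem is FIXP-complete. On the positive side, there are polynomial-time algorithms when the whole market has a constant number of agent types or of item types \citep{DeKa08a,AJT17a}. \citet{PSTV26a} also extended the bi-valued algorithm to separable concave utilities with two slopes. None of these algorithms covers a general bi-valued market joined by even one agent with three values.

\paragraph{Contributions}
We remove the hypothesis that every agent is bi-valued. For every linear utility profile, we characterize the HZ solutions through EPS and MNW with reserve prices (Theorem~\ref{th:charac}). If the agents who are not bi-valued have $k$ distinct utility functions, the reserve prices depend on $2k$ parameters. For $k=0$ they vanish, and we recover the equivalences of \citet{AzBr20a} stated above.

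The characterization leads to our main algorithmic result. For rational utilities and every fixed $k$, an exact HZ solution can be computed in polynomial time, with exponent $O(k)$ for $k\geq1$ (Theorem~\ref{th:algo}). There is no restriction on the liked sets of the bi-valued agents or on the number of agents of each other type. Thus, in the model with unit supplies, one tractable class contains both the bi-valued markets and the markets with a constant number of agent types. The algorithm can also decide whether some HZ solution meets given bounds on individual utilities and on welfare. Uniqueness of utilities is replaced by a bound of $n^{O(k)}$ connected components. We construct instances with $(\Omega(n/k))^{k/2}$ components (Theorem~\ref{th:lower}).

Finally, we consider concave utilities. We extend the strongly polynomial-time algorithm of \citet{PSTV26a} from separable two-slope utilities to utilities given by arbitrary polymatroid rank oracles (Theorem~\ref{th:poly}). Our two extensions cannot be merged unless PPAD is tractable: exact computation is PPAD-hard for separable two-slope agents together with just two three-valued linear agents (Theorem~\ref{th:hard}).

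\section{Preliminaries}

There is a set $N$ of $n\geq 2$ agents and a set $O$ of $n$ items. For a vector $y\in\mathbb{R}^O_{\geq0}$, we write $y(S)=\sum_{j\in S}y_j$ and $|y|=y(O)$. An allocation $x_i\in\mathbb{R}^O_{\geq0}$ is \emph{balanced} if $|x_i|=1$. A \emph{balanced assignment} is a doubly stochastic matrix $x$ with rows $x_i$. Until Section~\ref{sec:concave}, utilities are linear: $u_i(x_i)=\sum_j u_{ij}x_{ij}$.

Let $B$ be the set of bi-valued agents. For $i\in B$, let $D_i\neq\emptyset$ be the set of her most preferred items, which we say she \emph{likes}. Her \emph{binary-reduced} utility is $x_i(D_i)$. For $S\subseteq O$, let $B(S)=\{i\in B: D_i\subseteq S\}$.

The agents outside $B$ are grouped into \emph{types} $t=1,\ldots,k$. Type $t$ has $n_t$ agents with a common utility vector $u^t$, whose largest entry is $\bar u^t$. Bi-valued agents never count towards $k$.

HZ solutions can be irrational, so exact solutions are given by real algebraic numbers. We use the following result \citep[Theorem~13.22]{BPR06a}.

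\begin{fact}\label{fact:bpr}
Take $s$ polynomials in $m$ variables, of degree at most $d\geq2$, with integer coefficients of at most $\tau$ bits. In time $(sd)^{O(m)}\mathrm{poly}(\tau)$, one can compute $(sd)^{O(m)}$ points that meet every connected component of every realizable sign condition, together with the signs at these points. The coordinates of each point are given as rational functions of one real algebraic number of degree $d^{O(m)}$.
\end{fact}

\section{Solution Concepts}

An allocation is \emph{demanded} by an agent at prices $p\geq0$ if it maximizes her utility among balanced allocations of cost at most $1$, and is a cheapest such maximizer. A balanced assignment is an \emph{HZ solution} if, at some prices, every agent demands her allocation. Under linear utilities, one always exists \citep{HyZe79a,GTV22a}.

The prices of an HZ solution can be \emph{normalized} so that $\min_jp_j=0$. Indeed, for $\gamma>0$, the map $p_j\mapsto 1+\gamma(p_j-1)$ preserves affordability and cost comparisons of balanced allocations. This suffices if some price is below $1$. Otherwise all prices equal $1$, since they sum to at most $n$, and we may replace them by $0$. The argument does not use linearity of utilities.

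For $i\in B$, let $h_i=h_i(p)=\min_{j\in D_i}p_j$. Let $\delta(h)=\min\{1,1/h\}$, with $\delta(0)=1$. The following description of demand is standard.

\begin{lemma}\label{lem:demand}
Let $p\geq0$.
\begin{enumerate}
\item[(a)] A balanced allocation $x_i$ is demanded by type $t$ if and only if there are $\lambda>0$ and $\mu\in\mathbb{R}$ such that $p_j\geq\lambda u^t_j-\mu$ for all $j$, with equality when $x_{ij}>0$, and $p\cdot x_i=\min\{1,\lambda\bar u^t-\mu\}$. One pair $(\lambda,\mu)$ works for all allocations that the type demands.
\item[(b)] An agent $i\in B$ demands every allocation consisting of $\delta(h_i)$ units of liked items of price $h_i$ and $1-\delta(h_i)$ units of items of price $0$. If $p$ is normalized, she demands no other allocation.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Given such a pair, every balanced $y$ satisfies $p\cdot y\geq\lambda\, u^t\cdot y-\mu$, with equality for $x_i$. So an allocation at least as good as $x_i$ costs at least as much, and a better one costs more. Either $x_i$ costs $1$ or it has utility $\bar u^t$. Hence it is demanded.

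Conversely, let $x_i$ be demanded. If its utility is $\bar u^t$, it consists of cheapest top items, of some price $h\leq1$. Take $\lambda$ large and $\mu=\lambda\bar u^t-h$. Otherwise, LP duality gives $\gamma\geq0$ and $\beta$ with $u^t_j\leq\gamma p_j+\beta$ for all $j$, equality on the support of $x_i$, and $\gamma(1-p\cdot x_i)=0$. Since $\gamma=0$ would give utility $\bar u^t$, we can take $\lambda=1/\gamma$ and $\mu=\beta/\gamma$. All demanded allocations have the same utility and cost, so they all make $p\cdot y\geq\lambda\,u^t\cdot y-\mu$ tight. This proves the last claim.

(b) An allocation $x_i$ costs at least $h_i\,x_i(D_i)$. Equality holds exactly when its liked items have price $h_i$ and its other items are free. \qed
\end{proof}

We now add reserve prices $r\in\mathbb{R}^O_{\geq0}$ to MNW and EPS.

\paragraph{MNW with reserve prices}
Let $Y$ be the set of nonnegative vectors $y=(y_{ij})_{i\in B,\,j\in D_i}$ with $|y_i|\leq1$ for each agent and $\sum_i y_{ij}\leq1$ for each item. The rule returns a $y\in Y$ that maximizes
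\[
W_r(y)=\sum_{i\in B}\log|y_i|+\sum_{j\in O}r_j\Big(1-\sum_i y_{ij}\Big).
\]
We say that prices $p\geq r$ \emph{support} $y\in Y$ if each $y_i$ consists of $\delta(h_i)$ units of items of price $h_i$, and $y$ exhausts every item with $p_j>r_j$.

\paragraph{EPS with reserve prices}
Let $\Phi=\{a/b: a,b\in\{1,\ldots,n\}\}$. For $\theta>0$, define
\[
f_\theta(S)=|S|-\delta(\theta)\,|B(S)|.
\]
This function is submodular. It therefore has a largest minimizer $S_\theta$ among the supersets of $\{j:r_j\geq\theta\}$, which can be found by a minimum cut. The rule is Algorithm~\ref{algo:eps}, and Lemma~\ref{lem:eps} will show that its last step is possible. When $r=0$ and $\theta$ falls towards $1$, the successive increments of $S_\theta$ are the item sets of the EPS bottlenecks, whose agents receive $1/\theta$ each.

\begin{algorithm}[h!]
\caption{EPS with reserve prices}\label{algo:eps}
\begin{algorithmic}[1]
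\REQUIRE Liked sets $(D_i)_{i\in B}$ and reserve prices $r$
\ENSURE Prices $p^r$ and a vector $y\in Y$
\STATE $\Theta\longleftarrow\Phi\cup\{r_j:r_j>0\}$
\STATE Compute $S_\theta$ for each $\theta\in\Theta$.
\STATE Let $p^r_j$ be the largest $\theta\in\Theta$ with $j\in S_\theta$, or $0$ if there is none.
\RETURN $p^r$ and any $y\in Y$ that $p^r$ supports.
\end{algorithmic}
\end{algorithm}

\begin{example}
Agents $1,2,3$ have utilities $(1,1,2,3,0)$. Agent $4$ likes only item $3$, and agent $5$ likes only item $4$. Thus $k=1$. By Lemma~\ref{lem:demand}, both
\[
\big(0,0,\tfrac53,\tfrac{10}3,0\big)\quad\text{and}\quad
\Big(\tfrac{17-3\sqrt{21}}{10},\tfrac{17-3\sqrt{21}}{10},\tfrac{11+\sqrt{21}}{10},\tfrac{1+\sqrt{21}}{2},0\Big)
\]
are HZ prices. In each case, agents $4$ and $5$ spend their budgets on their liked items and fill up with free items, including all of item $5$. The other three agents share the rest equally. Agent $4$ gets $3/5$ of her liked item in one solution and $(11-\sqrt{21})/10$ in the other. So one type suffices for HZ utilities to be non-unique, and for some to be irrational.
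\end{example}

\section{Linear Utilities: Relations of HZ with EPS, MNW, and Leximin}

We first show that the two rules with reserve prices agree. Without reserve prices, a convex program for dichotomous HZ was given by \citet{GTV20a}. Minimizing the dual one level set at a time is a known technique; see \citet{Fuji80a} and \citet{Hoch01a}. We repeatedly use the following observation, which is immediate from the definition of $\delta$.

\begin{fact}\label{fact:sign}
For integers $a,b$ with $|a|,|b|\leq n$, the sign of $b-a\delta(\theta)$ is determined by how $\theta$ compares with the elements of $\Phi$.
\end{fact}

\begin{lemma}\label{lem:eps}
We have $p^r\geq r$. A vector $y\in Y$ maximizes $W_r$ if and only if some $p\geq r$ supports it, and this holds if and only if $p^r$ supports it.
\end{lemma}
\begin{proof}
On $(0,1]$, the function $v\mapsto\log v-hv$ has the unique maximizer $\delta(h)$, and its maximum is $-\int_0^h\delta(\theta)\,d\theta$. Hence, for $y\in Y$ and $p\geq r$,
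\[
W_r(y)\leq\sum_jp_j+\sum_{i\in B}\big(\log|y_i|-p\cdot y_i\big)
\leq\sum_jp_j-\sum_{i\in B}\int_0^{h_i}\delta(\theta)\,d\theta=:G(p).
\]
Equality holds throughout exactly when $p$ supports $y$. The concave function $W_r$ attains a finite maximum on $Y$. Adding optimal Lagrange multipliers of the item constraints to $r$ gives a vector $p\geq r$ with $G(p)=\max W_r$. It therefore suffices to show that $p^r$ minimizes $G$ over $p\geq r$. Since
\[
G(p)=\int_0^\infty f_\theta(\{j:p_j\geq\theta\})\,d\theta,
\]
we only need to prove that $\{j:p^r_j\geq\theta\}=S_\theta$ for all $\theta>0$. This also gives $p^r\geq r$.

Let $\theta'<\theta$, and write $S=S_\theta$ and $S'=S_{\theta'}$. The set $S\cap S'$ is admissible at $\theta$, and $S\cup S'$ is admissible at $\theta'$. By submodularity and $\delta(\theta')\geq\delta(\theta)$,
\[
f_{\theta'}(S\cup S')-f_{\theta'}(S')\leq f_{\theta'}(S)-f_{\theta'}(S\cap S')\leq f_\theta(S)-f_\theta(S\cap S')\leq0.
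\]
As $S'$ is the largest minimizer, $S\subseteq S'$.

Now let $\theta^-<\theta^+$ be consecutive elements of $\Theta\cup\{0\}$. The admissible sets are the same throughout $(\theta^-,\theta^+]$. By Fact~\ref{fact:sign}, $S_\theta$ is constant on $(\theta^-,\theta^+)$. By continuity this set is also a minimizer at $\theta^+$, so it is contained in $S_{\theta^+}$. The previous paragraph gives the reverse inclusion. Finally, for $\theta>\max\Theta\geq n$, the empty set is admissible and is the only minimizer. Hence the sets $S_\theta$ are the level sets of $p^r$. \qed
\end{proof}

The reserve prices come from the other agents. As in \citet{DeKa08a} and \citet{AJT17a}, we describe each type by a few parameters. For $z=(\lambda,\mu)\in\mathbb{R}^k_{>0}\times\mathbb{R}^k$, define the \emph{bids} $\ell_{tj}(z)=\lambda_tu^t_j-\mu_t$ for $t\geq1$, and $\ell_{0j}(z)=0$. Let
\[
r_j(z)=\max_{0\leq t\leq k}\ell_{tj}(z),\qquad U_t(z)=\min\Big\{\bar u^t,\frac{1+\mu_t}{\lambda_t}\Big\}.
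\]
A balanced assignment $x$ \emph{fits} $z$ if the following hold.
\begin{itemize}
\item Each agent of type $t$ has utility $U_t(z)$ and receives only items with $\ell_{tj}(z)=r_j(z)$.
\item An agent $i\in B$ receives an item $j\notin D_i$ only if $r_j(z)=0$.
\end{itemize}
The \emph{liked part} of $x$ is $(x_{ij})_{i\in B,\,j\in D_i}\in Y$.

\begin{theorem}\label{th:charac}
For any linear utilities and any balanced assignment $x$, the following are equivalent.
\begin{enumerate}
\item\label{c1} $x$ is an HZ solution.
\item\label{c2} For some $z$, $x$ fits $z$ and its liked part is an MNW outcome with reserve prices $r(z)$.
\item\label{c3} For some $z$, $x$ fits $z$ and its liked part is an EPS outcome with reserve prices $r(z)$.
\end{enumerate}
In this case, $p^{r(z)}$ is an HZ price vector for $x$. Moreover, $(x_i(D_i))_{i\in B}$ is leximin optimal among balanced assignments that agree with $x$ outside $B$.
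\end{theorem}
\begin{proof}
\ref{c1} $\implies$ \ref{c2}:
Let $p$ be normalized HZ prices for $x$, and take $z$ from Lemma~\ref{lem:demand}(a). Then $p\geq r(z)$. Every item received by type $t$ satisfies $\ell_{tj}(z)=r_j(z)=p_j$. An agent of this type thus pays $\lambda_tu^t\cdot x_i-\mu_t$, and the cost condition of the lemma says precisely that her utility is $U_t(z)$. By Lemma~\ref{lem:demand}(b), the items that bi-valued agents receive without liking them have $p_j=r_j(z)=0$. So $x$ fits $z$, and its liked part exhausts every item with $p_j>r_j(z)$. Using Lemma~\ref{lem:demand}(b) again, $p$ supports the liked part. Now apply Lemma~\ref{lem:eps}.

\ref{c2} $\iff$ \ref{c3}:
This is Lemma~\ref{lem:eps}.

\ref{c3} $\implies$ \ref{c1}:
Let $p=p^{r(z)}\geq r(z)$. An item that is not exhausted by the liked part has $p_j=r_j(z)$. Hence each type pays its bids, and each bi-valued agent gets the items outside $D_i$ for free. By Lemma~\ref{lem:demand}, all allocations are demanded.

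For the leximin claim, fix $\theta>1$ and let $S=\{j:p_j\geq\theta\}$. Then $B(S)=\{i\in B:x_i(D_i)\leq1/\theta\}$. These agents like nothing outside $S$. They hold the entire share of $S$ that goes to $B$, and each likes what she holds of it. So no reassignment within $B$ raises their total binary-reduced utility. Consider a reassignment that is at least as good in the leximin order. It must leave the agents at the lowest level unchanged in utility, then those at the next level, and so on. Agents at level $1$ cannot improve. \qed
\end{proof}

When $k=0$, the reserve prices are zero and every balanced assignment fits. The theorem then identifies the HZ solutions with the EPS outcomes and with the balanced MNW assignments for binary-reduced utilities. These are also the balanced leximin assignments, because a convex set has at most one leximin optimal vector. This is the equivalence of the four rules in \citet{AzBr20a}.

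\section{Few Types: Computing and Counting HZ Solutions}

Theorem~\ref{th:charac} reduces the search for prices to $2k$ dimensions, where we can enumerate cells as \citet{DeKa08a} and \citet{AJT17a} do. The remaining difficulty is the assignment. \citet{AJT17a} use the fact that few agents need to share only a few items, whereas here all items may be shared. We show that the assignment can nevertheless be described by $2k+1$ further variables.

\begin{theorem}\label{th:algo}
Consider rational linear utilities for which the agents who are not bi-valued have $k\geq1$ types. Let $L$ be the input length.
\begin{enumerate}
\item An exact HZ solution and its prices, with entries in a real number field of degree $n^{O(k)}$, can be computed in time $n^{O(k)}\mathrm{poly}(L)$.
\item Suppose the input also contains rational lower and upper bounds on the agents' utilities and on their sum. In the same time, one can find an HZ solution that meets them or report that none exists.
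\item The set of HZ utility profiles has at most $n^{O(k)}$ connected components.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: prices on a cell.}
In $\mathbb{R}^{2k}$, take the hyperplanes $\lambda_t=0$ and those on which a bid equals another bid or an element of $\Phi$. There are $O(n^4)$ of them. They divide the space into $n^{O(k)}$ relatively open cells of all dimensions. We list the cells, each with a rational point, by inserting hyperplanes one at a time and using linear programming.

Fix a cell $Z$ on which all $\lambda_t>0$, with rational point $z^0$, and write $p(z)=p^{r(z)}$. By Fact~\ref{fact:sign}, Algorithm~\ref{algo:eps} finds the same sets in the same order for all $z\in Z$. Thus each $p_j(z)$ is a fixed bid or a fixed element of $\Phi$. All comparisons among prices, bids, and elements of $\Phi$ are constant on $Z$. So is the term attaining the minimum in $U_t(z)$, since it depends on comparing a bid with $1$.

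\smallskip\noindent\emph{Step 2: a transportation polytope.}
Build a bipartite multigraph with the items on one side, and the agents in $B$ and one \emph{pool} vertex on the other. Join $i\in B$ to each $j\in D_i$ with $p_j=h_i$. Join the pool to $j$ by an edge $(t,j)$ for each $t\in\{0,\ldots,k\}$ with $\ell_{tj}=p_j$. This graph is the same for all $z\in Z$.

Let $P(z)$ be the set of nonnegative edge weights $w$ with total $1$ at each item and total $\delta(h_i(p(z)))$ at each $i\in B$. These constraints determine the total at the pool. An item has a pool edge exactly when $p_j=r_j$, so $P(z)\neq\emptyset$ by Lemma~\ref{lem:eps}. Treating absent edges as having weight zero, define vectors in $\mathbb{R}^{2k}$ by
\[
\Pi(w)=\Big(\sum_jw_{tj},\ \sum_ju^t_jw_{tj}\Big)_{t=1}^k,\qquad d(z)=\big(n_t,\ n_tU_t(z)\big)_{t=1}^k.
\]
Note that the linear map $\Pi$ does not depend on $z$.

We claim that $z$ satisfies condition~\ref{c3} of Theorem~\ref{th:charac} with some $x$ if and only if $d(z)\in\Pi(P(z))$. Given $x$, put its liked part on the agent edges, the total allocation of type $t$ on the edges $(t,j)$, and the remainder on the edges $(0,j)$. Conversely, given $w\in P(z)$ with $\Pi(w)=d(z)$, give each bi-valued agent her edge weights and split $(w_{tj})_j$ equally within type $t$. The weights $w_{0j}$ sum to $\sum_{i\in B}(1-\delta(h_i))$, and we distribute them in proportion to these deficits. An agent with a deficit has $h_i>1$, so she does not like these free items. The resulting assignment fits $z$, and $p(z)$ supports its liked part. Its utility profile depends only on $z$.

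\smallskip\noindent\emph{Step 3: vertices persist across the cell.}
Let $w$ be a vertex of $P(z^0)$. Its support is a forest. We claim that for every $z\in Z$ there is a point $w(z)\in P(z)$ with the same support.

In a connected subgraph that avoids the pool, all item prices and all the values $h_i$ equal one function $\theta(z)$. If the subgraph has $a$ agents and $b$ items, its excess supply is $b-a\delta(\theta(z))$. By Fact~\ref{fact:sign}, the sign of this excess is constant on $Z$. On the tree containing the pool, the equations defining $P(z)$ have a unique solution. On any other tree, they have a unique solution provided its excess is zero. This holds at $z^0$, and hence throughout $Z$. Deleting an edge splits its tree into two parts, at least one of which avoids the pool. The weight of the edge is, up to a fixed sign, the excess of that part. It is therefore positive throughout $Z$. This proves the claim and gives explicit formulas for $w(z)$.

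\smallskip\noindent\emph{Step 4: few vertices suffice.}
For $\xi=(\nu_t,\eta_t)_{t=1}^k$, the objective $\xi\cdot\Pi(w)$ has coefficient $\omega_{tj}=\nu_t+\eta_tu^t_j$ on the pool edge $(t,j)$ for $t\geq1$. It has coefficient $\omega_{0j}=0$ on the other pool edges, and zero on agent edges. The hyperplanes $\omega_e=\omega_{e'}$ for pool edges $e,e'$, together with the coordinate hyperplanes, divide the space of vectors $\xi$ into $n^{O(k)}$ relatively open cones. One of them is $\{0\}$.

A point $w\in P(z)$ maximizes the objective if and only if it cannot be improved by alternately raising and lowering weights along a simple cycle. Such a cycle visits the pool at most once, so its gain is zero or of the form $\omega_e-\omega_{e'}$. Hence optimality depends only on the support of $w$ and on the cone containing $\xi$. For each cone $C$, compute a vertex $w_C$ of $P(z^0)$ that is optimal for one rational $\xi\in C$. By Step~3, $w_C(z)$ is optimal for every $\xi\in C$ and every $z\in Z$.

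\smallskip\noindent\emph{Step 5: few convex hulls suffice.}
A \emph{chain} is a sequence of distinct cones, each contained in the closure of the next. Fix $z\in Z$, and let $Q=\Pi(P(z))$ and $q_C=\Pi(w_C(z))$. Let $Q_C$ be the face of $Q$ that maximizes $\xi\in C$. By Step~4, it is independent of the choice of $\xi$ and contains $q_C$.

We claim that each $q\in Q_C$ is a convex combination of the points $q_{C'}$ along some chain starting at $C$. The argument is the one behind pulling triangulations, and uses induction on $\dim Q_C$. There is nothing to prove if $q=q_C$. Otherwise, the ray from $q_C$ through $q$ leaves $Q_C$ at a point $q'$ of a proper face $Q'$. Let $\xi'$ expose $Q'$ within $Q_C$, and let $\xi\in C$. For all small $\varepsilon>0$, the vector $\xi+\varepsilon\xi'$ exposes $Q'$ within $Q$ and lies in one fixed cone $C'$. Then $Q_{C'}=Q'$, so $C'\neq C$, and the closure of $C'$ contains $C$. Apply the induction hypothesis to $q'$ and $C'$. Since $q$ lies between $q_C$ and $q'$, the claim follows.

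As $Q_{\{0\}}=Q$, the convex hulls along maximal chains cover $Q$. A maximal chain has one cone of each dimension $0,\ldots,2k$. It is obtained by choosing a full-dimensional cone and passing to a facet $2k$ times, with $O(n^4)$ choices each time. So there are $n^{O(k)}$ maximal chains, and they can be listed by linear programming.

\smallskip\noindent\emph{Step 6: solving.}
For each cell $Z$ and each maximal chain $C_0,\ldots,C_{2k}$, consider the system
\begin{equation}\label{eq:system}
z\in Z,\qquad \tau\geq0,\qquad\sum_{a=0}^{2k}\tau_a=1,\qquad\sum_{a=0}^{2k}\tau_a\,\Pi(w_{C_a}(z))=d(z).
\end{equation}
By Theorem~\ref{th:charac} and Steps~2 and~5, each solution yields an HZ solution through $w=\sum_a\tau_aw_{C_a}(z)$, and every HZ utility profile arises in this way.

Multiply the two equations of type $t$ by the positive quantity $\lambda_t\prod_{j:\,p_j>1}p_j(z)$. Then \eqref{eq:system} consists of $O(n^4)$ polynomial conditions of degree $O(n)$ in $4k+1$ variables, with coefficients of $\mathrm{poly}(L)$ bits. There are $n^{O(k)}$ systems, and at least one is solvable because an HZ solution exists. The assignment and prices are rational functions of $(z,\tau)$. Fact~\ref{fact:bpr} now proves the first statement.

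Each agent's utility is $U_t(z)$ or an affine function of $\delta(h_i(p(z)))$. The given bounds therefore add $O(n)$ conditions of degree $O(n)$, which proves the second statement. By Fact~\ref{fact:bpr}, the solution set of each system has $n^{O(k)}$ components. Utilities are continuous on this set, which proves the third. \qed
\end{proof}

Next, we show that the exponent in the third statement must be linear in $k$.

\begin{theorem}\label{th:lower}
For all integers $k,s\geq1$, there is an instance with $n=O(ks^2)$ agents and $k$ types that are not bi-valued whose HZ utility profiles form at least $s^k$ connected components.
\end{theorem}
\begin{proof}
The equations
\begin{equation}\label{eq:curve}
b/q_1+50/q_2=11,\qquad 17q_1+6q_2=62+b
\end{equation}
hold at $(q_1,q_2,b)=(2,5,2)$. By the implicit function theorem, their solutions in a small open box around this point form a curve parametrized by $q_1$. Write $b=E(q_1)$ on this curve. Differentiating gives $E'(2)=-31$, so we may assume $-32<E'<-30$ in the box.

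Let $M=cs$ for a large integer constant $c$, and let $T=100M$. For $a=1,\ldots,s$, define $\theta_a$ by $ME(\theta_a)=2M+a-\frac12$. Put $j_a=\lfloor T\theta_a\rfloor$ and $I_a=[j_a/T,(j_a+1)/T]$. For large $c$, these intervals and the range $2\leq b\leq2+s/M$ lie within the box. The intervals are disjoint because $\theta_a-\theta_{a+1}>1/(32M)$.

A gadget has item groups $G_0,G_1,G_2$ of sizes $10M,2M,11M$, and groups $R_1,\ldots,R_s$ of size $T$. It has $12M$ agents of one type, who value $G_0,G_1,G_2$ at $1,2,4$ and everything else at $0$. The other agents have 1-0 utilities. Of these, $2M$ like $G_1$ and $50M$ like $G_2$. For each $a$, there are $j_a$ agents who like $R_a$ and one \emph{flexible} agent who likes $R_a\cup G_1$. Add worthless items to equalize the numbers of agents and items. The gadget has $O(s^2)$ agents, and the instance consists of $k$ disjoint copies.

Consider an HZ solution with normalized prices. Since demanded allocations are cheapest, items in a group have equal prices, and nobody pays for an item she values at $0$. Suppose the prices $(q_1,q_2)$ of $G_1,G_2$ in some gadget lie in the box. If flexible agent $a$ spends $m_a$ on $G_1$, then $R_a$ has price $(j_a+1-m_a)/T>1$. She buys from the cheaper group, so
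\[
m_a=\min\{1,\max\{0,j_a+1-Tq_1\}\}.
\]
Let $bM=2M+\sum_am_a$. The bi-valued agents leave about $M$ units of each of $G_1$ and $G_2$, which the gadget's type must buy. By Lemma~\ref{lem:demand}(a), its bid is $(3q_1-q_2)/2>0$ on $G_0$ and is negative on items of value $0$. Hence it buys all of $G_0$ at that bid, the remainders of $G_1$ and $G_2$, and nothing else. Its total quantity and total spending both equal $12M$, and these two conditions are exactly \eqref{eq:curve}. In particular,
\begin{equation}\label{eq:cross}
ME(q_1)-2M=\sum_am_a.
\end{equation}
Conversely, by Lemma~\ref{lem:demand}, any choice of one solution of \eqref{eq:cross} per gadget gives an HZ solution, in which the bi-valued agents fill up with worthless items.

On $I_a$, the right side of \eqref{eq:cross} falls from $a$ to $a-1$ with slope $-100M$. The left side has slope above $-32M$ and stays within $32M/T<\frac12$ of $a-\frac12$. So there is exactly one solution in $I_a$, and it is interior. Project the HZ utility profiles onto the utilities of one agent liking $G_1$ and one liking $G_2$ in each gadget. These utilities are $\delta(q_1)$ and $\delta(q_2)$, so the image has at least $s^k$ isolated points. Their preimages lie in different components. \qed
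\end{proof}

\section{The Case of Concave Bi-Valued Utilities}\label{sec:concave}

We now allow diminishing returns. A \emph{polymatroid rank function} is a monotone submodular function $\rho$ with $\rho(\emptyset)=0$. Let $\mathcal{P}(\rho)=\{y\geq0:y(S)\leq\rho(S)\text{ for all }S\}$. Agent $i$ is \emph{polymatroid bi-valued} if, for such a function $\rho_i$ and some $\alpha_i>\beta_i$, her utility for a balanced allocation is
\[
\beta_i+(\alpha_i-\beta_i)\max\{|y|:y\leq x_i,\ y\in\mathcal{P}(\rho_i)\}.
\]
We may assume $\rho_i\leq1$, since truncating at $1$ does not change this utility.

The separable two-slope utilities of \citet{PSTV26a} are equivalent to $\sum_j\min\{x_{ij},\kappa_{ij}\}$ for \emph{caps} $\kappa_{ij}\in[0,1]$. They are the case $\rho_i(S)=\min\{1,\sum_{j\in S}\kappa_{ij}\}$, and caps in $\{0,1\}$ give linear bi-valued utilities. Polymatroids also allow, for example, joint caps on nested categories of items.

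Algorithm~\ref{algo:poly} follows the increasing-price method of \citet{VaYa21a} and \citet{PSTV26a}, with submodular minimization in place of flows. It uses the following case of polymatroid intersection \citep[Chapters~44--47]{Schr03a}.

\begin{fact}\label{fact:poly}
Let $g_1,\ldots,g_n$ be polymatroid rank functions on $S$. The maximum of $\sum_i|y_i|$ subject to $y_i\in\mathcal{P}(g_i)$ and $\sum_iy_i\leq\mathbf{1}$ is $\min_{T\subseteq S}\big(\sum_ig_i(T)+|S\setminus T|\big)$. Given value oracles, a maximizer can be found in strongly polynomial time.
\end{fact}

\begin{algorithm}[h!]
\caption{HZ for polymatroid bi-valued utilities}\label{algo:poly}
\begin{algorithmic}[1]
\REQUIRE Value oracles for $\rho_1,\ldots,\rho_n$
\ENSURE An HZ solution and its prices
\STATE Let $A$ minimize $\sum_i\rho_i(A)-|A|$. Give its items price $0$. Set all $c_i\longleftarrow1$.
\STATE\label{st:free} Give each $i$ a vector in $\mathcal{P}(\rho_i)$ of size $\rho_i(A)$ from the items in $A$.
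\WHILE{$A\neq O$}
\STATE For $S\subseteq O\setminus A$, let $g^v_i(S)=\min\{\rho_i(A\cup S)-\rho_i(A),\,c_iv\}$ and $\phi^v(S)=\sum_ig^v_i(S)-|S|$.
\STATE\label{st:v} Find the least $v>0$ with $\phi^v\geq0$, and a set $S$ with $\phi^{v'}(S)<0$ for all $0\leq v'<v$.
\STATE\label{st:divide} Give $S$ price $1/v$. Divide it so that each $i$ gets a vector in $\mathcal{P}(g^v_i)$ of size $g^v_i(S)$.
\STATE $c_i\longleftarrow c_i-g^v_i(S)/v$ for all $i$; $A\longleftarrow A\cup S$
\ENDWHILE
\STATE Balance all allocations with the remaining free items.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:poly}
If all agents are polymatroid bi-valued, with rational rank functions given by value oracles, then a rational HZ solution exists and can be computed in strongly polynomial time.
\end{theorem}
\begin{proof}
We first check that the steps are possible. Step~\ref{st:free} is possible by Fact~\ref{fact:poly} and the choice of $A$. Call $v$ \emph{feasible} if $\phi^v\geq0$. In the first round, $v=1$ is feasible, again by the choice of $A$. The value $v=0$ is never feasible. Each $\phi^v(S)$ is continuous and nondecreasing in $v$. So Step~\ref{st:v} is well defined whenever a feasible value exists, and it gives $S\neq\emptyset$ with $\phi^v(S)=0$. Fact~\ref{fact:poly} then justifies Step~\ref{st:divide}. After the update, the new value of $g^v_i(T)$ is the old value of $g^v_i(S\cup T)-g^v_i(S)$. Hence the new $\phi^v(T)$ is the old $\phi^v(S\cup T)\geq0$, and $v$ remains feasible.

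The algorithm thus produces sets $A_0\subset\cdots\subset A_s=O$ and prices $0=\theta_0<\theta_1\leq\cdots\leq\theta_s$, where $s\leq n$. Let $y_i$ be the allocation of $i$ before balancing. By submodularity, for every $T\subseteq O$ and $a\geq1$,
\[
y_i(T\cap(A_a\setminus A_{a-1}))\leq\rho_i(T\cap A_a)-\rho_i(T\cap A_{a-1}).
\]
Adding these to $y_i(T\cap A_0)\leq\rho_i(T\cap A_0)$ gives $y_i\in\mathcal{P}(\rho_i)$, and so $|y_i|\leq1$. Only free items remain, and their total is $\sum_i(1-|y_i|)$. Hence balancing is possible, and no agent spends more than $1$.

Next we verify demand. Let $m$ be the round in which $c_i$ becomes zero, or $m=s$ if it never does. Then $y_i$ is supported on $A_m$, and $y_i(A_a)=\rho_i(A_a)$ for $a<m$. Every $y\in\mathcal{P}(\rho_i)$ satisfies
\[
p\cdot y\geq\sum_j\min\{p_j,\theta_m\}\,y_j\geq\theta_m|y|-\sum_{a<m}(\theta_{a+1}-\theta_a)\rho_i(A_a),
\]
with equality for $y_i$. Thus $p\cdot y-p\cdot y_i\geq\theta_m(|y|-|y_i|)$. It follows that no allocation at least as good as hers is cheaper. If her money runs out, then $\theta_m>0$, so every better allocation costs more than $1$. Otherwise $|y_i|=\rho_i(O)$, and there is no better allocation.

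It remains to implement Step~\ref{st:v}, for which we use the parametric search of \citet{Megi79a}. \citet{Iwat02a} minimizes a submodular function with polynomially many oracle calls, additions, subtractions, and comparisons. Run this algorithm on $\phi^v$, with $v$ a symbol for a number just below the least feasible value $v^*$. All quantities are affine in $v$. Each comparison has at most one critical value, and one ordinary minimization tests whether that value is below $v^*$. The run returns a suitable set $S$ and an affine expression for $\phi^v(S)$ whose root is $v^*$.

Finally, the numbers have polynomial length. By the choice of $S$, the set $I$ of agents whose money runs out in round $a$ is nonempty. We have
\[
\theta_a\Big(|S|-\sum_{i\notin I}g^v_i(S)\Big)=\sum_{i\in I}\Big(1-\sum_{0<b<a}\theta_b\big(\rho_i(A_b)-\rho_i(A_{b-1})\big)\Big)>0.
\]
For $i\notin I$, the term $g^v_i(S)$ is zero or a difference of two oracle values. So the prices solve a nonsingular triangular system with coefficients of polynomial length, and Cramer's rule applies. \qed
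\end{proof}

The equivalence with leximin does not extend to this class. Take two agents with utilities $\min\{x_{11},\frac12\}+x_{12}$ and $x_{22}$. The HZ prices $(0,2)$ give utilities $(1,\frac12)$, whereas leximin gives $(\frac34,\frac34)$.

We now show that Theorem~\ref{th:algo} does not extend either, unless PPAD is tractable. The reduction inverts a price through the money left after a capped purchase. This device is familiar from hardness proofs for Fisher markets (see, e.g., \citealp{DFHM24a}). Here only two agents may use different positive slopes.

\begin{theorem}\label{th:hard}
Finding an exact HZ solution is PPAD-hard when two agents have linear utilities with values in $\{0,\frac12,1\}$ and every other agent has a utility $\sum_j\min\{x_{ij},\kappa_{ij}\}$ with rational caps.
\end{theorem}
\begin{proof}
\citet{Meht14a} proved that it is PPAD-hard to find a fixed point of a map $F:[0,1]^2\to[0,1]^2$ given by a circuit with rational constants and gates for addition, maximum, and multiplication by rational constants. We reduce from this problem.

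\smallskip\noindent\emph{The network.}
We rewrite the circuit, on input $m=(m_1,m_2)$, as an acyclic network in which parallel wires are allowed. Its sources $a_0,a_1,a_2$ have values $1/2,m_1/2,m_2/2$. For any other node, let $y$ be $-\frac12$ times the sum of the values on its incoming wires. The node has value $y$ if it is \emph{plain}, and $\psi(y)=\min\{y,y/2\}$ if it is \emph{kinked}. Sources count as plain.

With at most four incoming wires per node, we can negate, halve, and add. We can take maxima because $\min\{y,0\}=2\psi(y)-y$. To remove fractions, multiply the $a$-th gate of the circuit by the $a$-th power of the product of all denominators. The resulting integer multiples are computed by doubling and adding. Thus a network of polynomial size computes a positive multiple of $m_q-F_q(m)$ for $q=1,2$.

Each node operation is positively homogeneous and at most doubles the largest absolute value. After each source, insert a path of plain one-wire nodes, all three paths having the same sufficiently large, even, polynomial length. Then all values lie in $[-1,1]$ for every $m\in[0,1]^2$, and the outputs are $-2\varepsilon(F_q(m)-m_q)$ for some $0<\varepsilon\leq1$.

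For $q=1,2$, add a plain node of value $-m_q/2$, with two wires from $a_q$. Add also a plain sink $b_q$ with six wires from this node, two from $a_0$, and one from output $q$. The market will add $(1-m_q)/2$ at $b_q$, so we define its value to be
\[
\tfrac32m_q-\tfrac12+\varepsilon(F_q(m)-m_q)+\tfrac12(1-m_q)=m_q+\varepsilon(F_q(m)-m_q)\in[0,1].
\]
Every node $g$ has in-degree $d_g\leq9$. Choose polynomially bounded integers $t_g\geq40$ with $t_g\geq t_e+40$ for each wire $e\to g$, and with $t_{b_q}=2t_{a_q}$. This is possible by starting the sources at $40$ times the number of nodes.

\smallskip\noindent\emph{The market.}
Let $K$ be the number of wires plus four. Each node is an item. A \emph{block on $g$ with limit $\tau$} consists of $\tau$ agents with cap $1/(K\tau)$ on $g$. The agents are as follows, and all unspecified caps and values are zero.
\begin{itemize}
\item Each node $g$ has $K-2$ blocks. One is assigned to each outgoing wire, and its agents also have cap $1$ on the head of that wire. All limits are $t_g+1$, except that a kinked node has two unassigned blocks with limit $t_g$.
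\item Each node $g$ has $2t_g-d_g$ \emph{single-minded} agents with cap $1$ on $g$. The source $a_0$ has one more.
\item Linear agent $q\in\{1,2\}$ values $a_q$ at $\frac12$ and $b_q$ at $1$.
\end{itemize}
Add worthless items to equalize the numbers of agents and items.

Consider an HZ solution with normalized prices, and write the price of node $g$ as $K\pi_g$. This price exceeds $1$, since $g$ has at least two single-minded agents. Hence any affordable bundle of node items can be balanced for free with a worthless item. Since demanded allocations are cheapest, nobody pays for anything that does not raise her utility.

It follows that each single-minded agent spends $1$ on her item. Linear agent $q$ spends some $m_q\in[0,1]$ on $a_q$ and $1-m_q$ on $b_q$. A block on $g$ spends at most $\pi_g$ on $g$. If it is unassigned, or if the head of its wire is more expensive than $g$, it spends exactly $\min\{\pi_g,\tau\}$ on $g$. In the latter case it spends the rest on the head.

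\smallskip\noindent\emph{Prices increase along wires.}
We show $\pi_g\geq t_g-5$ by induction in reverse topological order. If $\pi_g<t_g-5$, then all heads of wires from $g$ are more expensive, and each block on $g$ spends $\pi_g$ on it. So $K\pi_g\geq(K-2)\pi_g+2t_g-9$, a contradiction.

We show $\pi_g\leq t_g+28$ by induction in topological order. This is immediate if $\pi_g\leq\pi_e$ for some wire $e\to g$. Otherwise each incoming wire brings $\max\{0,t_e+1-\pi_e\}\leq6$. So $K\pi_g\leq(K-2)\pi_g+(2t_g+1)+54+1$, as required. The two bounds give $\pi_e<\pi_g$ for every wire $e\to g$.

\smallskip\noindent\emph{Prices evaluate the network.}
Put $\sigma_g=\pi_g-t_g$. Let $\chi_{a_0}=1$, $\chi_{a_q}=m_q$, $\chi_{b_q}=1-m_q$, and $\chi_g=0$ otherwise. Item $g$ is fully sold, so
\[
K\pi_g-\sum_{\text{blocks on }g}\min\{\pi_g,\tau\}=2t_g-d_g+\chi_g+\sum_{e\to g}\max\{0,1-\sigma_e\}.
\]
The left side is strictly increasing in $\pi_g$. For $\sigma_g\leq1$, it equals $2t_g+2\sigma_g$ at a plain node and $2t_g+2\sigma_g+2\max\{0,\sigma_g\}$ at a kinked node. If all incoming $\sigma_e$ are at most $1$, the right side is $2t_g+\chi_g-\sum_{e\to g}\sigma_e$. All network values are at most $1$. By induction in topological order, the unique solution $\sigma_g$ is therefore the value of node $g$ on input $m$.

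In particular, $\pi_{b_q}-2\pi_{a_q}=\varepsilon(F_q(m)-m_q)$. If $F_q(m)>m_q$, then $a_q$ gives linear agent $q$ strictly more utility per unit of money than $b_q$. So $m_q=1$, which contradicts $F_q(m)\leq1$. Likewise, $F_q(m)<m_q$ forces $m_q=0$, which contradicts $F_q(m)\geq0$. Hence $F(m)=m$. The fixed point can be read from the assignment, because $m_q=2(\pi_{a_q}-t_{a_q})$ and each single-minded agent of $a_q$ receives $1/(K\pi_{a_q})$ of it. \qed
\end{proof}

\section{Conclusions}

With reserve prices, the relations between HZ, EPS, and MNW continue to describe the bi-valued agents in every linear market. They give exact polynomial-time algorithms when the remaining agents have a bounded number of types. Polymatroid bi-valued markets are also tractable, but two three-valued agents make exact computation hard there.

Several questions remain. Theorem~\ref{th:lower} concerns the whole solution set, and does not bound the time needed to find one solution. We do not know whether linear markets remain tractable when every agent is bi-valued outside a common set of constantly many items. We have also not studied incentives in these larger domains.

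\end{document}
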